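# ON THE LIMITS OF LOW-ORDER REGULARIZATION FOR UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin and Martínez showed that quadratic regularization of a quadratic model can match the complexity of cubic regularization. We prove that no such reduction of the regularization power is possible for Taylor models of order $p\ge3$. The result concerns monotone methods whose steps are second-order stationary points of the model regularized with a power $2\le r<p+1$. Let $a=3$ if $2<r<3$, and $a=r$ otherwise. On bounded-below functions with bounded derivatives up to order $p$ and Lipschitz $p$th derivative, in unrestricted dimension, the best first-order complexity of these methods is $\Theta(\varepsilon^{-a/(a-1)})$. Their best second-order complexity is $\Theta(\varepsilon^{-a/(a-2)})$ if $r>2$, and is infinite if $r=2$. The lower bounds hold even if all regularization parameters are chosen with full knowledge of the function. We also determine the first-order complexity when the bounds on the derivatives are dropped.

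**Key words.** Unconstrained minimization, high-order models, regularization, hard case, lower complexity bounds.

**AMS subject classifications.** 90C30, 90C26, 90C60, 65K05.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and bounded below, and let $T(x,s)$ be its Taylor polynomial of order $p$ at $x$. We study methods that minimize $f$ by means of the models

$$m_\sigma(s)=T(x,s)+\frac{\sigma}{r}\|s\|^r,\qquad \sigma\ge0. \tag{1}$$

The usual power is $r=p+1$. With it, $O(\varepsilon^{-(p+1)/p})$ evaluations suffice to obtain $\|\nabla f(x)\|\le\varepsilon$ [1, 12], and $O(\varepsilon^{-(p+1)/(p-1)})$ suffice to obtain $\nabla^2f(x)\succeq-\varepsilon I$ [6]. The first bound is optimal among methods that use $p$ derivatives [4]; see also [7].

Lower powers can lead to simpler subproblems. For $p=2$, Birgin and Martínez [2] obtained both of these bounds with $r=2$, by combining a cubic descent test with a careful treatment of the hard case. They also pointed out that the test has an analogue of every order,

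$$f(x+s)\le f(x)-\alpha\|s\|^{p+1}. \tag{2}$$

For $p\ge3$, the known guarantees with lower powers are weaker. Cartis, Gould, and Toint [5] proved the bound $O(\varepsilon^{-r/(r-1)})$ for $p<r<p+1$. They left open whether it is sharp when $p\ge3$, and whether a modified method could remove its dependence on $r$. Cai, Zhu, Cartis, and Zardini [3] proved the bound $O(\varepsilon^{-2})$ for a method with $p=3$ and $r=2$. This case is attractive because local minimizers of cubic polynomials can be computed by convex optimization [3, 15]. In view of [2], one may hope that these losses come only from the rules used to select $\sigma$ and to accept steps.

We show that no change in these rules removes the losses, provided that the method is monotone and its steps are second-order stationary points of (1). For $p\ge3$, the best first-order complexity in unrestricted dimension is $\Theta(\varepsilon^{-a/(a-1)})$, with the following values of $a$.

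| Functions with Lipschitz $p$th derivative | $r=2$ | $2<r<3$ | $3\le r<p+1$ |
|---|---|---|---|
| derivatives up to order $p$ bounded | $2$ | $3$ | $r$ |
| no such bounds, $p=3$ | $2$ | $3$ | $r$ |
| no such bounds, $p\ge4$ | $2$ | $r$ | $r$ |

Every entry is smaller than $p+1$. Thus, within this class of methods, the phenomenon found in [2] does not extend beyond quadratic models. To our knowledge, no lower bound above the oracle bound of [4] was known to hold for all choices of the regularization parameters.

Section 2 defines the class of methods, and section 3 constructs steps that give the upper bounds. Section 4 gives examples based on the hard case. Section 5 gives, for $p\ge4$, an example that tolerates errors in the subproblem solutions. The complexity results are collected in section 6, and section 7 discusses their scope.

**Notation.** Norms are Euclidean norms or the tensor norms they induce. We write $g=\nabla f$ and $H=\nabla^2f$, and $\lambda_1$ denotes the smallest eigenvalue. Derivatives of $T$ are taken with respect to $s$. Unless otherwise stated, $p\ge3$ is an integer and $2\le r<p+1$.

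## 2. Model algorithm

The following scheme leaves the choice of the regularization parameter completely free. Null increments represent rejected trials.

**Algorithm 2.1.** *Let $x^0\in\mathbb R^n$ be given. For $k=0,1,\dots$, perform the following steps.*

**Step 1.** *Either take $s^k=0$, or choose $\sigma\ge0$ and $s^k$ such that, with $x=x^k$ in (1),*

$$\nabla m_\sigma(s^k)=0,\qquad \nabla^2m_\sigma(s^k)\succeq0,\qquad f(x^k+s^k)\le f(x^k). \tag{3}$$

**Step 2.** *Set $x^{k+1}=x^k+s^k$.*

Every local minimizer of the model satisfies the first two conditions in (3). For $s\ne0$, put $\mu=\sigma\|s\|^{r-2}$ and $B=\nabla^2T(x,s)+\mu I$. These two conditions become

$$\nabla T(x,s)+\mu s=0, \tag{4}$$

$$v^TBv+(r-2)\mu\frac{\langle s,v\rangle^2}{\|s\|^2}\ge0\quad\text{for all }v. \tag{5}$$

Hence a step allowed for one power is allowed for every larger power. In particular, for $p=2$ the method of [2] is an instance of Algorithm 2.1 for every $r\ge2$.

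We fix $L>0$ and $\Delta>0$ and consider two assumptions.

**Assumption A1.** *The function $f$ is of class $C^p$, its $p$th derivative is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.*

**Assumption A2.** *For all $x$ and $j=1,\dots,p$, we have $\|D^jf(x)\|\le L$.*

For a given class of problems, let $N_g(\varepsilon)$ be the least $N$ such that every problem in the class, in any dimension, admits *some* run of Algorithm 2.1 with $\|g(x^k)\|\le\varepsilon$ for some $k\le N$. Define $N_H(\varepsilon)$ in the same way with the condition $\lambda_1(H(x^k))\ge-\varepsilon$. A lower bound on these quantities applies to every selection rule, including rules that know $f$ completely.

## 3. Steps with sufficient descent

Under Assumption A1, Taylor's theorem gives

$$\|D^jf(x+s)-D^jT(x,s)\|\le L\|s\|^{p+1-j},\qquad j=0,1,2. \tag{6}$$

Fix $\alpha>0$ and a point $x$ with $f(x)\le f(x^0)$, and put $A=\Delta+2L$. By (6),

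$$T(x,s)-f(x)\ge-A\quad\text{if }\|s\|\le1. \tag{7}$$

We seek a step $s$ allowed by Algorithm 2.1 and a number $\rho\in[\|s\|,1]$ such that

$$f(x+s)\le f(x)-\alpha\rho^a,\quad \|g(x+s)\|\le C\rho^{a-1},\quad \lambda_1(H(x+s))\ge-C\rho^{a-2}. \tag{8}$$

Here $C$ depends only on $p,r,L,\Delta,\alpha$, and $\rho^0=1$. If $a\le p+1$, such a step satisfies (2).

The first lemma is the usual regularization argument [1, 5], carried out in a ball because the model may be unbounded below.

**Lemma 3.1.** *Under Assumption A1, there is an allowed step that satisfies (8) with $a=r$.*

*Proof.* Take $\sigma=r(A+\alpha)$, let $s$ minimize $m_\sigma$ on the unit ball, and put $\rho=\|s\|$. By (7), $m_\sigma>m_\sigma(0)$ on the unit sphere, so $s$ is an unconstrained local minimizer. By (6),

$$f(x+s)\le f(x)-(A+\alpha)\rho^r+L\rho^{p+1}\le f(x)-\alpha\rho^r.$$

The optimality conditions and (6) give the other two inequalities with $C=(r-1)\sigma+L$. ∎

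For powers between two and three, a smaller regularization parameter gives a better result.

**Lemma 3.2.** *Let $2<r<3$ and suppose that Assumption A1 holds. If $p=3$ or Assumption A2 holds, there is an allowed step that satisfies (8) with $a=3$.*

*Proof.* Let $\varphi(t)=\max_{\|s\|\le t}(f(x)-T(x,s))$. We first show that

$$\varphi(\rho)\le(\rho/t)^2\varphi(t)+A\rho^3,\qquad 0<t<\rho\le1. \tag{9}$$

Suppose that Assumption A2 holds, and define $\varphi_2$ in the same way from the quadratic Taylor polynomial. A maximizer in the definition of $\varphi_2(\rho)$ has $\langle g(x),s\rangle\le0$. Multiplying it by $t/\rho$ gives $\varphi_2(\rho)\le(\rho/t)^2\varphi_2(t)$. Since $|\varphi(t)-\varphi_2(t)|\le Lt^3$ for $t\le1$, (9) follows.

Suppose instead that $p=3$. For a unit vector $v$, interpolate the cubic $u\mapsto f(x)-T(x,uv)$ at $-t,0,t,1$. It vanishes at $0$. At $u\in[t,1]$, the Lagrange weights of the nodes $\pm t$ and $1$ are

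$$\frac{u(u\pm t)(1-u)}{2t^2(1\mp t)}\qquad\text{and}\qquad\frac{u(u^2-t^2)}{1-t^2}.$$

They are nonnegative, the first two add up to at most $u^2/t^2$, and the last is at most $u^3$. Together with (7), this proves (9).

If $g(x)=0$ and $H(x)\succeq0$, take $s=0$ and $\rho=0$. Otherwise, $\varphi(t)/t^3\to\infty$ as $t\to0$. Put

$$M=6^{1/(r-2)},\qquad D=\max\{AM,\,2(L+\alpha)M^3\},$$

and let $t$ be the largest number in $(0,1/M]$ with $\varphi(t)\ge Dt^3$. Either equality holds or $t=1/M$, so $\varphi(t)\le\max\{D,AM^3\}t^3$.

Take $\rho=Mt$ and $\sigma=r\varphi(t)/(2t^r)$. By (9), on the sphere of radius $\rho$ we have

$$m_\sigma-f(x)\ge(M^r/2-2M^2)\varphi(t)>0.$$

On the ball of radius $t$, the minimum of $m_\sigma-f(x)$ is at most $-\varphi(t)/2$. Hence a minimizer $s$ on the ball of radius $\rho$ is interior and nonzero, and

$$f(x+s)\le f(x)-Dt^3/2+L\rho^3\le f(x)-\alpha\rho^3.$$

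Finally, $\mu\le\sigma\rho^{r-2}=3r\varphi(t)/t^2=O(\rho)$. The remaining inequalities in (8) follow from (4)–(6). ∎

## 4. Examples based on the hard case

In the hard case, the gradient is orthogonal to the eigenspace of a negative smallest Hessian eigenvalue [11]. A quadratic model then has a branch of regularized minimizers that enters this eigenspace, and the method of [2] searches along it. We construct models of higher degree in which the corresponding branch consists of saddle points, at least within a fixed distance of the iterate.

The first lemma turns such a model into a slow problem. Fix a smooth function $\chi\ge-1$, constant outside a compact interval, with $\chi(u)=-u$ on $[-1,1/2]$ and $\chi>0$ outside $[0,1]$. Fix also a smooth function $\zeta$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

**Lemma 4.1.** *Let $\gamma\in[0,1]$, $\lambda>0$, and $w_0\in(0,1]$. Let $W$ be a polynomial on $\mathbb R^d$ of degree at most $p$, with $W(0)=0$, $\nabla W(0)=0$, and $\lambda_1(\nabla^2W(0))=-\lambda$. Suppose that, for the polynomial $-\gamma\tau+W(w)$, conditions (4)–(5) have no solution $s=(\tau,w)$, $\mu\ge0$, with $0<\|w\|<w_0$. Define*

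$$f(t,w)=\chi(\gamma t)+2+\zeta(\|w\|^2/w_0^2)\,(W(w)-2). \tag{10}$$

*Then every run of Algorithm 2.1 from $x^0=0$ satisfies*

$$\|g(x^k)\|=\gamma\quad\text{and}\quad\lambda_1(H(x^k))=-\lambda\qquad\text{whenever }2k\gamma^2<\lambda.$$

*Moreover, for each $j\ge0$, $\sup\|D^jf\|$ is bounded in terms of $j$, $p$, $w_0$, and $\max_i\|D^iW(0)\|$.*

*Proof.* At a point $(t,0)$ with $0\le\gamma t<1/2$, the Taylor polynomial is $-\gamma t-\gamma\tau+W(w)$. Since $f(0)=0$ and $f\ge1$ when $\|w\|\ge w_0$, every allowed step from this point has $w=0$.

If the step is nonzero, use in (5) an eigenvector of $\nabla^2W(0)$ for $-\lambda$. It is orthogonal to $s$, so $\mu\ge\lambda$. By (4), $\tau=\gamma/\mu$. Thus each step increases $\gamma t$ by an amount in $[0,\gamma^2/\lambda]$, and the first assertion follows by induction. The second follows from the product and chain rules. ∎

For quadratic regularization, a cubic in two variables suffices.

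**Lemma 4.2.** *If $r=2$, then $W(y,z)=\frac12z^2-\frac12(1+z)y^2$ satisfies the hypotheses of Lemma 4.1 with $\lambda=w_0=1$, for every $\gamma\in[0,1]$.*

*Proof.* Condition (4) gives $(\mu-1-z)y=0$ and $(1+\mu)z=y^2/2$. If $y=0$, then $z=0$. If $y\ne0$, the $(y,z)$ block of $B$ is

$$\begin{pmatrix}0&-y\\-y&1+\mu\end{pmatrix}.$$

Its determinant is negative, so (5) fails. ∎

For $r>2$, the last term in (5) may compensate for a negative eigenvalue of $B$. The next lemma gives a necessary condition for this to happen. It is analogous to Martínez's condition for local nonglobal minimizers of trust-region subproblems [10].

**Lemma 4.3.** *Let $r>2$, let $s(\mu)\ne0$ be a differentiable curve of solutions of (4), and put $R(\mu)=\|s(\mu)\|^2$. At any $\mu>0$ where $B\not\succeq0$ and (5) holds,*

$$\frac{d}{d\mu}\left(\mu^{-2/(r-2)}R(\mu)\right)\ge0.$$

*Proof.* Put $v=s'(\mu)$, $\omega=(r-2)\mu/R$, and $\theta=\omega\langle s,v\rangle$. Since $R'=2\langle s,v\rangle$, the assertion is that $\theta\ge1$.

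Differentiating (4) gives $Bv=-s$. By (5), the matrix $Q=B+\omega ss^T$ is positive semidefinite, and

$$Qv=(\theta-1)s,\qquad v^TQv=\theta(\theta-1)/\omega.$$

Choose $u$ with $u^TBu<0$. Then $0\le u^TQu<\omega\langle s,u\rangle^2$, so $\langle s,u\rangle\ne0$. The inequality $(u^TQv)^2\le(u^TQu)(v^TQv)$ now gives $(\theta-1)^2\le\theta(\theta-1)$, that is, $\theta\ge1$. ∎

We now give the main construction, which covers all real powers $r\ge3$.

**Lemma 4.4.** *Let $r\ge3$. There are positive constants $E,w_0,\lambda_0$, depending only on $r$, with the following property. For each $\lambda\in(0,\lambda_0]$, there is a polynomial $W$ of degree $\lfloor r\rfloor$ that satisfies the hypotheses of Lemma 4.1 with*

$$\gamma=E\lambda^{(r-1)/(r-2)}.$$

*The norms $\|D^iW(0)\|$ are bounded in terms of $r$ alone. If $r$ is an integer, one may take $d=3$.*

*Proof.* Put

$$\ell=\lfloor r\rfloor-2,\qquad q=\frac2{r-2},\qquad\beta=q\ell-1.$$

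Since $\ell\le r-2<2\ell$, we have $0<\beta\le1$, with $\beta=1$ exactly when $r$ is an integer. Note also that $\gamma^2=E^2\lambda^{2+q}$.

Let $\iota=0$ if $r<4$ and $\iota=1$ otherwise, and put $c_0=\iota\lambda^{1-q/2}$. We take

$$W(y,z_0,\dots,z_J)=-\frac{\lambda+c_0z_0}{2}\,y^2+\sum_{i=1}^J\left(\frac{\kappa_i+b\lambda}{2}\,z_i^2-\frac{c_iz_i\,y^{\ell+1}}{\ell+1}\right), \tag{11}$$

where $b\ge2$, $\kappa_i\in[0,1]$, and $c_i>0$ will be chosen below. The smallest eigenvalue of $\nabla^2W(0)$ is $-\lambda$.

*The stationary branch.* Consider a solution of (4) with $\mu\ge0$ and $w\ne0$. Since $\mu\tau=\gamma$, we have $\mu>0$. Put

$$\nu=\mu+b\lambda,\qquad S(\nu)=\sum_{i=1}^J\frac{c_i^2}{\kappa_i+\nu}.$$

The equations for the variables $z_i$ give

$$z_0=\frac{c_0y^2}{2\mu},\qquad z_i=\frac{c_iy^{\ell+1}}{(\ell+1)(\kappa_i+\nu)}\quad(i\ge1).$$

Thus $y\ne0$. With $Y=y^2$, the equation for $y$ and the squared norm of the step are

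$$\mu-\lambda=\frac{c_0^2Y}{2\mu}+\frac{S(\nu)Y^\ell}{\ell+1}, \tag{12}$$

$$R(\mu)=\frac{\gamma^2}{\mu^2}+Y+\frac{c_0^2Y^2}{4\mu^2}-\frac{S'(\nu)Y^{\ell+1}}{(\ell+1)^2}. \tag{13}$$

In particular, $\mu>\lambda$. The right-hand side of (12) has a positive derivative for all $Y\ge0$, because $\ell=1$ or $c_0>0$. Hence (12) defines a smooth function $Y(\mu)$ on $[\lambda,\infty)$, and the solution under consideration lies on a smooth curve $s(\mu)$. Moreover,

$$B_{yy}=-\frac{\ell-1}{\ell+1}S(\nu)Y^\ell\le0,\qquad B_{yz_1}=-c_1y^\ell\ne0,$$

so $B\not\succeq0$.

We will choose the coefficients so that $\sum_{i\ge1}c_i^2=C_0$ and

$$(\mu^{-q}R(\mu))'<0\quad\text{on }[\lambda,\mu_0], \tag{14}$$

where $b,C_0,\mu_0$ depend only on $r$ and $2\lambda\le\mu_0\le1$. This will suffice. Indeed, by Lemma 4.3, condition (5) then forces $\mu>\mu_0$, and (12) gives

$$\frac{\mu_0}2\le\frac{Y}{2\mu_0}+\frac{C_0Y^\ell}{\mu_0}.$$

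This bounds $\|w\|$ below by a constant $w_0\in(0,1]$. The bounds on $D^iW(0)$ follow from (11) and $\sum_{i\ge1}c_i^2=C_0$.

*A continuous choice of $S$.* Formulas (12)–(13) make sense for $S(\nu)=\int(\kappa+\nu)^{-1}dP(\kappa)$, where $P$ is any nonzero finite positive measure on $[0,1]$. We first prove (14) for one such measure, whose mass we call $C_0$.

If $\beta=1$, let $P$ be the unit mass at $0$. If $\beta<1$, let $P$ be the unit mass at $1$ plus the measure with density $\pi^{-1}\sin(\pi\beta)\kappa^{-\beta}$. In both cases

$$S(\nu)=\nu^{-\beta}+h(\nu).$$

In the first case $h=0$. In the second,

$$h(\nu)=\frac1{1+\nu}-\frac{\sin\pi\beta}{\pi}\int_1^\infty\frac{\kappa^{-\beta}}{\kappa+\nu}\,d\kappa,$$

which is smooth on $[0,\infty)$ and has $h(0)=1-\sin(\pi\beta)/(\pi\beta)>0$.

Introduce $\xi=\lambda/\mu$, $\theta=\nu^\beta$, and $X=Y/\mu^q$, and put

$$I_1(\theta)=1+\theta h(\theta^{1/\beta}),\qquad I_2(\theta)=\beta-\theta^{1+1/\beta}h'(\theta^{1/\beta}).$$

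These functions equal $\nu^\beta S(\nu)$ and $-\nu^{1+\beta}S'(\nu)$, and are positive and $C^1$ on $[0,1]$. Equations (12)–(13) become

$$1-\xi=\frac{\iota\,\xi^{2-q}X}{2}+\frac{I_1(\theta)X^\ell}{(\ell+1)(1+b\xi)^\beta} \tag{15}$$

and $\mu^{-q}R=E^2\xi^{2+q}+F(\xi,\theta)$, where

$$F=X+\frac{\iota\,\xi^{2-q}X^2}{4}+\frac{I_2(\theta)X^{\ell+1}}{(\ell+1)^2(1+b\xi)^{1+\beta}}. \tag{16}$$

Regard $\xi$ and $\theta$ as independent variables in $[0,1]$. If $\iota=1$, then $2-q\ge1$, so all coefficients in (15)–(16) are $C^1$. At the unique nonnegative root of (15), the right-hand side has a positive derivative in $X$. Therefore $X$ and $F$ are $C^1$ on $[0,1]^2$. They depend only on $r$ and $b$.

At the origin, $X=X_0:=(\ell+1)^{1/\ell}$. Differentiating (15) and (16) there gives

$$X_\theta=-\frac{h(0)X_0}{\ell},\qquad X_\xi=\frac{b\beta X_0}{\ell}+O(1),$$

$$F_\theta=-\frac{(1+\beta)h(0)X_0}{\ell},\qquad F_\xi=\frac{b\beta(1+\beta)X_0}{\ell(\ell+1)}+O(1),$$

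where the $O(1)$ terms do not depend on $b$. Fix $b\ge2$ so large that $F_\xi(0,0)>0$. If $\beta<1$, then $F_\theta(0,0)<0$, and if $\beta=1$, then $F_\theta$ vanishes identically. Thus there are $\xi_0,\theta_0\in(0,1]$ such that $F_\xi>0$ and $F_\theta\le0$ on $[0,\xi_0]\times[0,\theta_0]$.

Let $\mu_0=\theta_0^{1/\beta}/2$ and require $b\lambda\le\mu_0$. For $\mu\in[\lambda,\mu_0]$, we have $\theta\le\theta_0$ and

$$\mu\,(\mu^{-q}R)'=-(2+q)E^2\xi^{2+q}-\xi F_\xi+\frac{\beta\theta}{1+b\xi}F_\theta.$$

This is negative when $\xi\le\xi_0$. Since $F_\xi$ and $F_\theta$ are bounded, a sufficiently large $E$ makes it negative also when $\xi\ge\xi_0$. This proves (14) for $P$. Choose $\lambda_0\le\mu_0/b$ so small that $\gamma\le1$ for $\lambda\le\lambda_0$.

*Discretization.* Fix $\lambda$. Partition $[0,1]$ into short intervals and move the mass of each interval to one of its points. This produces a measure with finitely many atoms $\kappa_i$, of masses $c_i^2$ and total mass $C_0$. As the mesh tends to zero, the corresponding functions $S$ converge in $C^2$ on compact subsets of $(0,\infty)$. By (12)–(13) and the implicit function theorem, the functions $R$ converge in $C^1[\lambda,\mu_0]$. Hence (14) holds for a sufficiently fine partition. If $r$ is an integer, $P$ already consists of one atom, and $d=3$. ∎

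## 5. An example that tolerates errors

The preceding examples rely on the iterates staying exactly on a line. For $p\ge4$ there is a different obstruction, which persists for an open set of starting points and for approximate subproblem solutions. It is a narrow valley along a curve whose chords grow like the $r$th root of the parameter increment. The curve comes from the theory of Hilbert space embeddings [14]. The chained penalty that produces the valley is in the spirit of Nesterov's Chebyshev–Rosenbrock function [8].

We say that $\psi:\mathbb R\to\mathbb R$ is of *negative type* if $\psi(u-v)=\|V(u)-V(v)\|^2$ for some map $V$ into a Hilbert space. A *Bernstein function* is a continuous nonnegative function on $[0,\infty)$ whose derivative is completely monotone. We use the following classical facts.

- Functions of negative type are closed under nonnegative linear combinations, and under composition with Bernstein functions that vanish at zero. Compositions of Bernstein functions are Bernstein functions [13, 14].
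- The tensor-product Bernstein polynomials of a smooth function on $[0,1]^2$ converge to it in every $C^j$ norm [9].

**Lemma 5.1.** *There are $\eta>0$ and $C\ge1$, depending only on $r$, with the following property. For each $\delta\in(0,1)$ there are $n$ and an inner product on $\mathbb R^n$ such that $\|x\|^2\ge\eta x_1^2$ and the curve $\Gamma(u)=(u,u^2,\dots,u^n)$ satisfies*

$$\|\Gamma'(u)\|<C\delta^{1/r-1},\qquad\|\Gamma''(u)\|<C\delta^{1/r-2}\qquad(0\le u\le1), \tag{17}$$

*and, for $u,v\in[0,1]$ with $u-v\ge\delta$,*

$$\big|\partial_u\|\Gamma(u)-\Gamma(v)\|^r\big|<2,\qquad\partial_u^2\|\Gamma(u)-\Gamma(v)\|^r<-\tfrac14. \tag{18}$$

*Proof.* Let $\Lambda(h)=(1-e^{-h})^{2/r}$, which is a Bernstein function. On $(0,1]$ put

$$Z(h)=(\eta h^2+\Lambda(h))^{r/2}=(1-e^{-h})(1+\omega(h)).$$

The quotient $h^2/\Lambda(h)$ equals $h^{2-2/r}$ times a function that is smooth on $[0,1]$, and $2-2/r\ge1$. For $\eta\le1$, it follows that $\omega=O(\eta h)$, $\omega'=O(\eta)$, and $\omega''=O(\eta/h)$. Hence $Z'=e^{-h}+O(\eta)$ and $Z''=-e^{-h}+O(\eta)$, uniformly on $(0,1]$. Fix $\eta$ so that

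$$|Z'|\le\tfrac32,\qquad Z''\le-\tfrac13. \tag{19}$$

Let $\phi\ge0$ be smooth, supported in $[0,1]$, and of integral one, and let $\Phi(t)=\int_{-\infty}^t\phi$. The functions

$$\psi_1(h)=\int(\Phi(t)-\Phi(t-h))^2dt,\qquad\psi_2(h)=\frac{\int(\phi(t)-\phi(t-h))^2dt}{2\int\phi^2}$$

are smooth and of negative type. For $h\ge1$ they equal $h-c$ and $1$, respectively, where $c=2\int\Phi(1-\Phi)>0$. Consequently,

$$\Psi_0(h)=\Lambda\big(c\delta+\delta\psi_1(h/\delta)\big)-\Lambda(c\delta)+\Lambda(c\delta)\psi_2(h/\delta)$$

is smooth, is of negative type, and equals $\Lambda(h)$ for $h\ge\delta$. Put $\Psi=\Psi_0+\eta h^2$. Since $\Lambda^{(j)}(c\delta)=O(\delta^{2/r-j})$, we have

$$\Psi''(0)=O(\delta^{2/r-2}),\qquad\Psi^{(4)}(0)=O(\delta^{2/r-4}). \tag{20}$$

The kernel $\frac12(\Psi_0(u)+\Psi_0(v)-\Psi_0(u-v))$ is positive semidefinite and vanishes when $uv=0$. Its Bernstein polynomial of degree $n$ in each variable therefore has the form $\Gamma(u)^TG_n\Gamma(v)$ with $G_n\succeq0$. Define

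$$\langle x,x'\rangle=\eta x_1x_1'+x^T(G_n+2^{-n}I)x'.$$

As $n\to\infty$, the kernel $\langle\Gamma(u),\Gamma(v)\rangle$ converges in $C^4([0,1]^2)$ to $\frac12(\Psi(u)+\Psi(v)-\Psi(u-v))$. Thus $\|\Gamma'\|^2\to\Psi''(0)/2$ and $\|\Gamma''\|^2\to-\Psi^{(4)}(0)/2$ uniformly. Also, $\|\Gamma(u)-\Gamma(v)\|^r\to Z(u-v)$ in $C^2$ on the set where $u-v\ge\delta$. By (19)–(20), a sufficiently large $n$ gives (17)–(18). ∎

The concavity in (18) prevents the regularized model from having minimizers far along the curve.

**Theorem 5.1.** *Let $p\ge4$. There is $c>0$, depending only on $p,r,L,\Delta$, such that for every sufficiently small $\varepsilon>0$ there are a dimension $n$, a smooth function $f$, and a nonempty open set of starting points with the following properties. Assumption A1 holds, and every run of Algorithm 2.1 satisfies*

$$\|g(x^k)\|>\varepsilon\quad\text{for }k<c\,\varepsilon^{-r/(r-1)}.$$

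*This remains true if the first two conditions in (3) are relaxed to $\|\nabla m_\sigma(s^k)\|\le c\varepsilon^3$ and $\nabla^2m_\sigma(s^k)\succeq-c\varepsilon^3I$.*

*Proof.* We work with the inner product of Lemma 5.1; orthonormal coordinates turn the example into one for the standard inner product. Let $e_j(x)=x_{j+1}-x_1x_j$ and

$$f(x)=\chi(x_1)+K\sum_{j=1}^{n-1}e_j(x)^2.$$

The sum is a quartic polynomial and $|x_1|\le\eta^{-1/2}\|x\|$. Hence $D^pf$ has a Lipschitz constant independent of $\delta$, $n$, and $K$. Also, $f\ge-1$. We allow any starting point with $f(x^0)<0$ and $x_1^0<1/4$. These points form an open set that contains $\Gamma(1/8)$. By monotonicity, every iterate satisfies $x_1\in[0,1]$ and $\sum e_j(x)^2\le1/K$.

For $e\in\mathbb R^{n-1}$, let $\Gamma_e(u)$ be the unique point $x$ with $x_1=u$ and $e(x)=e$. It depends polynomially on $(u,e)$, and $\Gamma_0=\Gamma$. By compactness, we can choose $K$ so large that (17) holds for $\Gamma_e$, and (18) holds for $\|\Gamma_e(u)-\Gamma_{e'}(v)\|^r$, whenever $\sum e_j^2\le1/K$ and $\sum(e_j')^2\le1/K$.

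Let $x$ be an iterate with $x_1<1/2$. The derivative of $f$ along $\Gamma_{e(x)}$ at $x$ is $-1$, so

$$\|g(x)\|>\delta^{1-1/r}/C. \tag{21}$$

Let $x^+$ be the next iterate, computed with tolerance $\vartheta=\delta^{2-1/r}/(40C^2)$ in both model conditions, and put $e=e(x^+)$. Since $p\ge4$, the Taylor polynomial reproduces the penalty exactly. Therefore

$$\psi(u):=m_\sigma(\Gamma_e(u)-x)=-u+K\sum e_j^2+\frac\sigma r\|\Gamma_e(u)-x\|^r.$$

At $u=x_1^+$, the chain rule and (17) give

$$|\psi'|\le\vartheta\|\Gamma_e'\|\le\tfrac1{40},\qquad\psi''\ge-\vartheta\big(\|\Gamma_e'\|^2+\|\Gamma_e''\|\big)\ge-\tfrac1{20}.$$

Suppose that $x_1^+-x_1\ge\delta$. The bound on $\psi'$ and (18) imply $\sigma/r>1/4$. Then (18) gives $\psi''<-1/16$, a contradiction.

Thus each step increases $x_1$ by less than $\delta$, and (21) holds at $x^k$ for all $k<1/(4\delta)$. Multiply $f$ by a fixed positive constant so that Assumption A1 holds; the parameters $\sigma$ and the tolerances scale by the same constant. Finally, take $\delta$ to be a sufficiently large multiple of $\varepsilon^{r/(r-1)}$. The tolerance is then of order $\varepsilon^{(2r-1)/(r-1)}$, and $(2r-1)/(r-1)\le3$. ∎

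## 6. Complexity results

We can now combine the upper and lower bounds.

**Theorem 6.1.** *Let $p\ge3$ and $2\le r<p+1$. Put $a=3$ if $2<r<3$, and $a=r$ otherwise. The following statements hold as $\varepsilon\to0$, with constants that depend only on $p,r,L,\Delta$.*

*(i) On the class defined by Assumptions A1 and A2,*

$$N_g(\varepsilon)=\Theta\big(\varepsilon^{-a/(a-1)}\big),\qquad N_H(\varepsilon)=\begin{cases}\Theta\big(\varepsilon^{-a/(a-2)}\big),&r>2,\\ \infty,&r=2.\end{cases}$$

*If $a$ is an integer, the lower bounds are attained in dimension at most four.*

*(ii) On the class defined by Assumption A1 alone, $N_g(\varepsilon)$ has the same order as in (i), except when $p\ge4$ and $2<r<3$. In that case $N_g(\varepsilon)=\Theta(\varepsilon^{-r/(r-1)})$.*

*Proof.* Suppose that every step satisfies (8), say with $\alpha=1$. Each iteration with $\|g(x^{k+1})\|>\varepsilon$ decreases $f$ by at least $(\varepsilon/C)^{a/(a-1)}$. If $a>2$, each iteration with $\lambda_1(H(x^{k+1}))<-\varepsilon$ decreases $f$ by at least $(\varepsilon/C)^{a/(a-2)}$. The total decrease is at most $\Delta$. Lemmas 3.1 and 3.2 therefore give all the upper bounds, with $r$ in place of $a$ in the exceptional case of (ii).

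For the lower bounds in (i), we may replace $r$ by $a$, since this only enlarges the set of allowed steps. Apply Lemma 4.1 with the polynomial of Lemma 4.2 or Lemma 4.4. After multiplication by a constant $c>0$ independent of $\gamma$ and $\lambda$, the function (10) satisfies Assumptions A1 and A2. This multiplication does not change the possible runs.

If $a\ge3$, the gradient norm equals $cE\lambda^{(a-1)/(a-2)}$ and the smallest Hessian eigenvalue equals $-c\lambda$ for all

$$k<\frac{\lambda}{2\gamma^2}=\frac{\lambda^{-a/(a-2)}}{2E^2}.$$

Choosing $\lambda$ so that $c\gamma=2\varepsilon$ gives the bound on $N_g$. Choosing $c\lambda=2\varepsilon$ gives the bound on $N_H$.

If $a=2$, the choice $c\gamma=2\varepsilon$ gives $N_g(\varepsilon)\ge c^2/(8\varepsilon^2)$. The choice $\gamma=0$ gives a problem on which the smallest Hessian eigenvalue equals $-c$ at every iterate.

The lower bounds in (ii) follow from (i) and Theorem 5.1. ∎

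For $p=3$ and $r=2$, the theorem shows that the bound $O(\varepsilon^{-2})$ of [3] is sharp, and that no other rule for the Levenberg–Marquardt parameter improves it. The example with $\gamma=0$ has a strict saddle point that no such rule can leave.

For $p<r<p+1$, the theorem shows that the bound $O(\varepsilon^{-r/(r-1)})$ of [5] is sharp. It also gives a negative answer to the question about modified methods, for all modifications covered by Algorithm 2.1. The method of [5] tests the gradient at rejected trial points too, but this does not help. In Lemma 4.4, every solution of (4)–(5) has $\mu\ge\lambda$, so $\partial f/\partial t=-\gamma$ at the trial points as well, as long as $2(k+1)\gamma^2<\lambda$. Since the functions (10) have uniformly bounded derivatives of each order, the same lower bounds hold in the Hölder classes considered in [5].

## 7. Final remarks

For every $p$, a nonzero minimizer of the model regularized with power $p+1$ is a stationary point of (1) for a suitable $\sigma$. When $p=2$, a global minimizer also minimizes a quadratically regularized model, and this relation underlies [2]. When $p\ge3$, our results show that the steps needed for optimal complexity can be saddle points of the models with a lower power. A stronger descent test cannot repair this, because the lower bounds already allow every step that does not increase $f$.

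The results do not cover nonmonotone methods, or methods that add line searches or separate negative-curvature steps. Nor do they cover arbitrary steps with a model residual of order $\|s\|^p$, since a minimizer for the power $p+1$ can pass such a test. The upper bounds count iterations, use $L$ and $\Delta$, and say nothing about the cost of the subproblems.

The examples in section 4 have uniformly bounded derivatives but use the exact hard case. The example in section 5 tolerates errors, but its dimension and its derivatives of order at most four are not bounded uniformly in $\varepsilon$. We have not determined the best complexity under Assumption A2 when the iterates may be randomly perturbed.

## References

[1] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017), pp. 359–368.

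[2] E. G. Birgin and J. M. Martínez, *The use of quadratic regularization with a cubic descent condition for unconstrained optimization*, SIAM J. Optim., 27 (2017), pp. 1049–1074.

[3] Y. Cai, W. Zhu, C. Cartis, and G. Zardini, *A globally convergent third-order Newton method via unified semidefinite programming subproblems*, arXiv:2603.09682, 2026.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Universal regularization methods: varying the power, the smoothness and the accuracy*, SIAM J. Optim., 29 (2019), pp. 595–615.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *A concise second-order complexity analysis for unconstrained optimization using high-order regularized models*, Optim. Methods Softw., 35 (2020), pp. 243–256.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints*, SIAM J. Optim., 30 (2020), pp. 513–541.

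[8] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 28 (2013).

[9] E. H. Kingsley, *Bernstein polynomials for functions of two variables of class $C^{(k)}$*, Proc. Amer. Math. Soc., 2 (1951), pp. 64–71.

[10] J. M. Martínez, *Local minimizers of quadratic functions on Euclidean balls and spheres*, SIAM J. Optim., 4 (1994), pp. 159–176.

[11] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[12] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[13] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, Berlin, 2012.

[14] I. J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. of Math., 39 (1938), pp. 811–841.

[15] J. Zhang, *Interior point methods for local cubic minimization*, arXiv:2612.10586, 2026.
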